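# A conditional 2ⁿ barrier for the single row facility layout problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Dynamic programming solves the single row facility layout problem (SRFLP) with $N$ facilities in time $2^N$, up to a polynomial factor. We show that lowering the base 2 would lower the base of exhaustive search for two broad classes of 0–1 programs. Both have $n$ variables and an arbitrary quadratic objective. In the first, there are $\delta n$ arbitrary constraints, each on at most $\frac14\log_2 n$ variables. In the second, feasibility is decided by a straight-line program with $\delta n$ operations on words of $\lfloor\frac18\log_2 n\rfloor$ bits and at most $\sqrt n$ registers. For each fixed $\delta\in(0,1]$, we reduce such a problem to $2^{o(n)}$ SRFLP instances with unit lengths and $(1+O(\delta))n$ facilities. The reductions are unconditional, and take place on a face of the distance polytope. They imply a tight lower bound under the Strong Exponential Time Hypothesis. That hypothesis has recently been reported false, but the bound needs only the weaker assumption that exhaustive search is essentially optimal for one of the two classes. Instances with 0–1 traffic are not covered.

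**Keywords** Facility layout · Polyhedral combinatorics · Exact exponential algorithms

**Mathematics Subject Classification** 90C57 · 90C60 · 68Q17

## 1 Introduction

An instance of the single row facility layout problem (SRFLP) consists of a set $V$ of $N$ facilities, a positive integer length for each, and a non-negative integer traffic $c_{ij}$ for each pair. A *layout* places the facilities side by side in some order. The task is to find

$$\min\ \sum_{\{i,j\}\subset V}c_{ij}d_{ij},$$

taken over all layouts, where $d_{ij}$ is the distance between the centres of $i$ and $j$. The problem goes back to Simmons [20]. With unit lengths it is the weighted minimum linear arrangement problem.

The aim of most work on relaxations of the SRFLP, including the polyhedral study of Amaral and Letchford [2], has been to solve larger instances to proven optimality. In the worst case, however, the reference point is still dynamic programming over subsets [15,18], which takes time $O^*(2^N)$. (The notation $O^*$ hides factors polynomial in the input length.) Can the base 2 be lowered?

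The polyhedral view gives some reason for hope. Distance vectors of layouts are non-negative combinations of cut vectors [2], so the objective is built from quadratic functions. A quadratic 0–1 function with polynomially bounded coefficients can be minimised in time $O(1.74^n)$ [21].

We show that the SRFLP is much more expressive than this suggests. It can represent very general side constraints while spending only one facility on each 0–1 variable. Specifically, we reduce the following problems to the SRFLP with unit lengths.

- Minimise a quadratic function of $n$ binary variables plus $m$ arbitrary functions, each of at most $\frac14\log_2n$ variables. This needs $O(\sqrt n)$ instances with $n+12m+O(\sqrt n)$ facilities (Theorem 1).
- Minimise a quadratic function over the vectors in $\{0,1\}^n$ accepted by a straight-line program. The program has $T\le n$ arbitrary operations on words of $\lfloor\frac18\log_2n\rfloor$ bits, and at most $\sqrt n$ registers. This needs $2^{o(n)}$ instances with $n+O(T+\sqrt n)$ facilities (Theorem 2).

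In both cases the numbers in the input grow by only a polynomial factor. An $O^*((2-\varepsilon)^N)$ algorithm for the SRFLP would therefore give an exponential improvement over exhaustive search for both problems, with $m$ and $T$ as large as a small constant times $n$ (Corollary 1).

The reductions are unconditional, but the resulting lower bound is conditional. In Sect. 6 we state the assumption that it needs, and discuss the reported refutations of the Exponential Time Hypothesis. The construction also needs traffic values larger than 1, so it does not settle the unweighted linear arrangement problem.

Section 2 reviews related work. Section 3 describes a face of the distance polytope and the functions that are affine on it. Sections 4 and 5 give the two reductions, Sect. 6 draws the consequences, and Sect. 7 lists open questions.

From Sect. 3 onwards all lengths are 1, and we write $d(i,j)$ for $d_{ij}$ when convenient. A *quadratic function* is a multilinear polynomial of degree at most two with integer coefficients. The sum of the absolute values of the coefficients of $q$ is denoted by $\|q\|$.

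## 2 Literature review

Practical exact methods for the SRFLP rest on linear or semidefinite relaxations; see, e.g., [1,2,4]. We restrict attention here to worst-case running times.

One line of work concerns algorithms:

- Karp and Held [15] and Picard and Queyranne [18] give dynamic programs for the SRFLP. Bodlaender et al. [7] treat general vertex ordering problems in the same way.
- Bentert et al. [6] record that $O^*(2^N)$ remains the best bound for linear arrangement. They obtain a smaller base for a $(3/2+\varepsilon)$-approximation.
- Memory can be saved at a cost in time; see Dallant and Kozma [11]. A quantum computer achieves the base 1.817 [3].

We know of no classical exact algorithm for the SRFLP with a base below 2.

Another line concerns lower bounds:

- The *NP*-hardness proof of Garey et al. [12] starts from the max-cut problem. By [21], hardness of unweighted max-cut cannot account for the base 2.
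- The Exponential Time Hypothesis (ETH) says that 3-SAT on $n$ variables needs time $2^{\Omega(n)}$. Its strong form (SETH) says that no single $\theta<1$ allows $k$-SAT to be solved in time $O^*(2^{\theta n})$ for every $k$ [13,14]. Cygan et al. [9] derive from SETH that 2 is the right base for hitting set and set splitting.
- Belova et al. [5] show that similar reductions to Hamiltonian path, chromatic number and several other problems would imply circuit lower bounds.
- Pawlowski and Froese [17] prove that an interval ordering problem needs $2^{n-1}$ queries when its cost function is given by an oracle. The SRFLP has no such oracle, since its costs are specified by $O(N^2)$ numbers.
- A very recent preprint on ordering problems [22] reports that ETH has been refuted, independently by OpenAI and by Anthropic. We return to this in Sect. 6.

We borrow several ideas. Changing the sign of weights by means of the complete graph appears already in [12]. Lower envelopes of linear functions are a known way to express higher-order terms with one many-valued variable [16]. The hashing in Sect. 4 is of the kind introduced in [8]. Guessing how often each value occurs, so that an assignment becomes a permutation, is used in [10]. The tokens of Sect. 5 are close in spirit to codes for write-once memories [19].

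## 3 A face of the distance polytope

### 3.1 Known valid inequalities

The distance polytope is the convex hull of the distance vectors of all layouts. We need four facts about it, which are unit-length cases of results in [2].

First, every layout satisfies

$$\sum_{\{i,j\}\subset V}d_{ij}=\binom{N+1}{3}.\tag{1}$$

Second, for each $S\subset V$, every layout satisfies the *clique* inequality

$$\sum_{\{i,j\}\subset S}d_{ij}\ge\binom{|S|+1}{3},\tag{2}$$

with equality exactly when the members of $S$ are consecutive.

Third, for distinct facilities $i_0,\dots,i_r$, summing triangle inequalities gives

$$\sum_{t=1}^r d(i_{t-1},i_t)\ge d(i_0,i_r).\tag{3}$$

Equality holds exactly when these facilities appear in the given order or its reverse.

Fourth, for disjoint $S,T$ with $|S|=|T|+1$, there is the *pure hypermetric* inequality

$$\sum_{i\in S,\,j\in T}d_{ij}-\sum_{\{i,j\}\subset S}d_{ij}-\sum_{\{i,j\}\subset T}d_{ij}\ge0.\tag{4}$$

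A gap between neighbouring positions contributes $e(e-1)$ to the left-hand side, where $e$ is the number of members of $S$ to its left minus the number of members of $T$. So equality holds exactly when $S$ and $T$ alternate.

### 3.2 Regular layouts

Fix $n,M\ge1$. We use $N=n+3M+2$ facilities of three kinds:

- *markers* $\alpha_0,\beta_0,\dots,\alpha_M,\beta_M$;
- *floaters* $u_1,\dots,u_M$;
- *switches* $v_1,\dots,v_n$.

Let $K_0$ consist of the markers and floaters, and put $K_i=K_0\cup\{v_1,\dots,v_i\}$. Reversal does not change distances, so we orient each layout with $\beta_0$ to the right of $\alpha_0$. Positions are measured from $\alpha_0$.

**Definition 1** A layout is *regular* if

1. $\alpha_k$ and $\beta_k$ have positions $3k$ and $3k+1$, for $0\le k\le M$;
2. the floaters fill the positions $2,5,\dots,3M-1$, called *holes*, in some order;
3. each $v_i$ lies immediately to the left or immediately to the right of $K_{i-1}$.

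Let $x_j$ be the position of $u_j$. Let $z_i=1$ if $v_i$ is on the right, and $z_i=0$ otherwise. Regular layouts then correspond bijectively to pairs $(z,x)$, where $z\in\{0,1\}^n$ and $x$ is a permutation of the holes. For example,

$$v_2\ \ \alpha_0\ \beta_0\ u_2\ \alpha_1\ \beta_1\ u_1\ \alpha_2\ \beta_2\ \ v_1\ v_3$$

has $z=(1,0,1)$ and $x=(5,2)$.

**Lemma 1** *There is an affine function $\Phi(d)$ that vanishes on regular layouts and is at least 1 on all other layouts. The coefficient of each $d_{ij}$ in $\Phi$ is at most $N$ in absolute value.*

*Proof* Let $\Phi$ be the sum of the slacks of the following inequalities:

- (2), for $K_0,\dots,K_{n-1}$ and for each pair $\{\alpha_k,\beta_k\}$;
- (3), for the sequence $\alpha_0,\beta_0,\dots,\alpha_M,\beta_M$;
- (4), with $S=\{\alpha_0,\dots,\alpha_M\}$ and $T$ the set of floaters.

Each slack is a non-negative integer on layouts, and vanishes on regular ones.

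Suppose that all the slacks vanish. By (3), the markers are in order. By (4), exactly one floater lies between $\alpha_{k-1}$ and $\alpha_k$. It comes after $\beta_{k-1}$, because $\alpha_{k-1}$ and $\beta_{k-1}$ are neighbours. Since each $K_i$ is consecutive, the layout is regular.

Finally, no variable $d_{ij}$ occurs in more than $n+3\le N$ of the inequalities, and it always has coefficient $\pm1$. □

### 3.3 Functions that are affine on the face

Say that a function of $(z,x)$ has *weight at most $\omega$* if it agrees on regular layouts with an affine function of $d$ whose coefficients, including the constant, have absolute values summing to at most $\omega$.

**Lemma 2** *Each of the functions*

$$z_i,\qquad z_iz_j,\qquad z_ix_j,\qquad \mathbf 1[x_j=3k-1],\qquad |x_j-x_k|$$

*has weight at most 4.*

*Proof* Put $\sigma_i=2z_i-1$. Let $w\in K_{i-1}$ have position $x(w)$. Both $w$ and $\alpha_0$ lie on the same side of $v_i$, so

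$$\sigma_i\,x(w)=d(v_i,\alpha_0)-d(v_i,w).\tag{5}$$

Taking $w=\beta_0$ and $w=u_j$ shows that $\sigma_i$ and $\sigma_ix_j$ have weight at most 2. Since $x_j=d(u_j,\alpha_0)$, this settles $z_i$ and $z_ix_j$.

Let $\mu_j$ be the mean position of $K_j$. Adding $v_j$ moves the mean by half a unit, so $\mu_j-\mu_{j-1}=\sigma_j/2$. For $j<i$, averaging (5) over $K_j$ shows that $\sigma_i\mu_j$ has weight at most 2. Hence

$$\sigma_i\sigma_j=2(\sigma_i\mu_j-\sigma_i\mu_{j-1})$$

has weight at most 8. It follows that $z_iz_j=(1+\sigma_i+\sigma_j+\sigma_i\sigma_j)/4$ has weight at most $13/4$.

The difference $\Delta_k=d(u_j,\alpha_k)-d(u_j,\beta_k)$ equals $1$ if $x_j>3k$, and $-1$ otherwise. Thus $\mathbf 1[x_j=3k-1]=(\Delta_{k-1}-\Delta_k)/2$. Lastly, $|x_j-x_k|=d(u_j,u_k)$. □

**Definition 2** A *placement function* is a function of the form

$$G(z,x)=q(z)+\sum_{j=1}^M x_j\,b_j^Tz+\sum_{j=1}^M h_j(x_j)+\sum_{j<k}\kappa_{jk}|x_j-x_k|,$$

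where $q$ is quadratic, $b_j\in\mathbb Z^n$, $\kappa_{jk}\in\mathbb Z$, and each $h_j$ is an integer-valued function on the holes. Its *data* are these coefficients and the values of the $h_j$.

**Proposition 1** *Let $G$ be a placement function whose data are bounded in absolute value by an integer $B\ge1$. In polynomial time one can construct a number $K$ and a unit-length SRFLP instance, with $N=n+3M+2$ facilities and traffic at most $26N^7B$, whose optimal cost $\mathrm{OPT}$ satisfies*

$$\min G=\big\lceil(\mathrm{OPT}-K)/N^3\big\rceil .$$

*Every optimal layout is regular and minimises $G$.*

*Proof* The function $G$ has at most $N^2$ data. By Lemma 2, it agrees on regular layouts with an explicit affine function $\hat G(d)$ whose coefficients have absolute sum at most $4N^2B$. In particular, $|\hat G|\le4N^3B$ on all layouts. Define

$$\Psi(d)=\hat G(d)+(8N^3B+1)\,\Phi(d)=\gamma_0+\sum_{\{i,j\}\subset V}\gamma_{ij}d_{ij}.$$

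On regular layouts, $\Psi$ equals the integer $G$. On the others, $\Psi\ge4N^3B+1$. So $\Psi\ge\min G+1$ on every layout that is not a regular minimiser of $G$.

We have $|\gamma_{ij}|\le13N^4B$. Set

$$c_{ij}=\lfloor N^3\gamma_{ij}\rfloor+13N^7B,\qquad K=13N^7B\binom{N+1}{3}-N^3\gamma_0 .$$

Then $0\le c_{ij}\le26N^7B$. By (1), the added constant affects all layouts equally, and rounding lowers the cost of a layout by less than $N^3/6$. Every layout therefore satisfies

$$\Psi(d)-\tfrac16<(c^Td-K)/N^3\le\Psi(d).$$

Both claims follow. □

From now on we only need to construct placement functions.

## 4 Arbitrary functions of linear forms

In this section, the position of a floater is made to report the value of a linear form in $z$. Any function of that value can then be charged through $h_j$. A position carries logarithmically many bits, which is why few floaters suffice.

### 4.1 Pointers

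Fix a positive integer $W$. The *level* of an integer $x$ is $t(x)=\lfloor x/(3W)\rfloor$. For an integer $\lambda$, and with $t=t(x)$, define

$$E(\lambda,x)=3W\lambda(\lambda+1)-(2x+1)\lambda+\big[(2x+1)t-3Wt(t+1)\big].\tag{6}$$

The bracket depends on $x$ alone. The only term that involves both arguments is $-2x\lambda$.

**Lemma 3** *If $t(x)=\lambda$, then $E(\lambda,x)=0$. Otherwise, $E(\lambda,x)\ge1$.*

*Proof* Write $x=3Wt+\rho$ with $0\le\rho\le3W-1$. Then

$$E(\lambda,x)=(\lambda-t)\big(3W(\lambda-t)+3W-1-2\rho\big).$$

Since $|3W-1-2\rho|\le3W-1$, the two factors are non-zero integers of the same sign whenever $\lambda\ne t$. □

A floater that is charged the penalty (6) will be called a *pointer*. It is *truthful* when the penalty is zero.

### 4.2 Spreading the pointers

Each level contains only $W$ holes, so we must prevent too many pointers from needing the same level. We do this by adding offsets.

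Let $p$ be prime. For $r,\xi\in\mathbb F_p^2$, let $o_r(\xi)\in\{0,\dots,p-1\}$ represent the inner product of $r$ and $\xi$.

**Lemma 4** *Let $y_{b,\xi}\in\{0,\dots,p-1\}$ be given for $1\le b\le s$ and $\xi\in\mathbb F_p^2$. There is an $r\in\mathbb F_p^2$ such that no integer occurs more than $2sp$ times among the numbers $y_{b,\xi}+o_r(\xi)$.*

*Proof* Choose $r$ uniformly at random, and fix $b$. For each residue $a$ modulo $p$, let $n_a$ count the $\xi$ with $y_{b,\xi}+o_r(\xi)\equiv a$. Two distinct $\xi$ give the same residue with probability $1/p$. Since $\sum_a n_a=p^2$,

$$\mathbb E\sum_a(n_a-p)^2=p^2+\frac{p^2(p^2-1)}{p}-p^3<p^2 .$$

By Jensen's inequality, $\mathbb E\max_an_a\le2p$. Summing over $b$, we find an $r$ for which these $s$ maxima add up to at most $2sp$. □

### 4.3 The first reduction

**Theorem 1** *Let $n,m,D,B\ge1$ be integers, and let*

$$F(z)=q(z)+\sum_{j=1}^m f_j(a_j^Tz)\qquad(z\in\{0,1\}^n).$$

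*Here $q$ is quadratic, each $a_j$ is a non-negative integer vector with entries summing to at most $D$, and each $f_j:\{0,\dots,D\}\to\mathbb Z$ is given by a table. Suppose that the coefficients of $q$ and the table entries are at most $B$ in absolute value.*

*Then minimising $F$ reduces, in polynomial time, to solving at most $4D^2$ unit-length SRFLP instances. Each has at most $n+12m+48D^2+2$ facilities and traffic at most $(n+m+D)^{O(1)}B$.*

*Proof* Choose a prime $p$ with $D<p\le2D$, and put $s=\lceil m/p^2\rceil$. Add zero terms until there are $sp^2$ of them. Divide the terms into $s$ batches, and label the terms of each batch by the elements of $\mathbb F_p^2$. Let $\xi_j$ be the label of term $j$.

Take $W=2sp$ and $M=2pW=4sp^2$. Each of the levels $0,\dots,2p-1$ then contains exactly $W$ holes. The first $sp^2$ floaters serve as pointers. The others carry no cost and fill the unused holes.

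Extend each $f_j$ by zero to all integers. For $r\in\mathbb F_p^2$, put $\lambda_j(z)=a_j^Tz+o_r(\xi_j)$ and

$$G_r(z,x)=q(z)+\sum_{j=1}^{sp^2}\Big[f_j\big(t(x_j)-o_r(\xi_j)\big)+(2B+1)\,E\big(\lambda_j(z),x_j\big)\Big].$$

By (6) and the identity $z_i^2=z_i$, this is a placement function. Its data are at most $(n+m+D)^{O(1)}B$ in absolute value.

If pointer $j$ is truthful, its bracket equals $f_j(a_j^Tz)$. If not, Lemma 3 shows that its bracket is at least $B+1$. Hence $G_r(z,x)\ge F(z)$, with equality when all pointers are truthful.

Now fix $z$. The numbers $\lambda_j(z)$ lie in $\{0,\dots,2p-2\}$. By Lemma 4, there is an $r$ for which none of them occurs more than $W$ times. For this $r$, all pointers can be truthful simultaneously. Therefore

$$\min F=\min_{r\in\mathbb F_p^2}\ \min G_r .$$

Moreover, any triple $(r,z,x)$ that attains the right-hand side gives a minimiser $z$ of $F$.

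Apply Proposition 1 to each $G_r$. There are $p^2\le4D^2$ of them, and $M\le4(m+p^2)\le4m+16D^2$. □

An arbitrary function of $k$ of the variables has the form $f(a^Tz)$ with $D=2^k-1$: give these variables the coefficients $1,2,\dots,2^{k-1}$. A constraint on them is imposed by letting $f$ be 0 where it holds and $2\|q\|+1$ where it fails. For $k\le\frac14\log_2n$, we obtain the first result announced in Sect. 1.

## 5 Computations with memory

The functions in Theorem 1 cannot pass information to one another. We now allow this. Storing intermediate results in switches would cost one facility per bit, so we store a whole word in two floaters instead.

### 5.1 Link systems

**Definition 3** A *link system* with range $D\ge1$ has binary variables $z\in\{0,1\}^n$, some *word variables* with values in $\{0,\dots,D\}$, and a sequence of $m\ge1$ equations $\varphi=\psi$, called *links*. Each side of a link is one of the following:

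- a tabulated function of a single word variable, with values in $\{0,\dots,D\}$;
- a form $a^Tz$, where $a$ is a non-negative integer vector with entries summing to at most $D$.

The vector $z$ is *feasible* if some values of the word variables satisfy all links. The *width* is the maximum, over $l$, of the number of word variables that occur both among the first $l$ links and among the remaining ones.

**Proposition 2** *Minimising a quadratic function $q$ over the feasible vectors of a link system of width $\omega$, or detecting that there are none, reduces to solving*

$$2^{O\left((D\omega+D^3+m/D^2)\log(m+D)\right)}$$

*unit-length SRFLP instances. Each is constructed in polynomial time, has $n+O(m+D^2)$ facilities, and has traffic at most $(n+m+D)^{O(1)}(\|q\|+1)$.*

*Proof* Discard word variables that occur in no link, leaving $\nu\le2m$ of them. Choose a prime $p$ with $2D<p\le4D$, and put $s=\lceil m/p^2\rceil$. Append links $0=0$ until there are $sp^2$ links. Cut the sequence into $s$ consecutive batches, and label the links of each batch by $\mathbb F_p^2$.

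The *life* of a word variable is the interval of batches from its first occurrence to its last. A variable that is alive in a batch either occurs in that batch, or occurs both before and after it. So at most $\omega+2p^2$ variables are alive in any batch. By greedy colouring of intervals, we partition the word variables into at most $\omega+2p^2$ *classes*, so that lives within a class are disjoint.

*Holes.* Take $W=2p$. A *zone* is a run of $4p^2$ consecutive holes. Its *origin* is the position two units to the left of its first hole. Measured from the origin, a zone has $W$ holes at each of the levels $0,\dots,2p-1$.

For $b=1,\dots,s$ in turn, allocate from left to right:

1. an *opening hole* for each variable whose life begins in batch $b$;
2. two zones for batch $b$, marked $+$ and $-$;
3. a *closing hole* for each variable whose life ends in batch $b$.

This gives $M=2\nu+8sp^2=O(m+D^2)$.

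*Floaters.* Each zone has $4p^2$ floaters of its own. Of these, $p^2$ are pointers, one for each link of the batch. Each class has as many *tokens* as it has variables. A token is a pair of floaters, called its left and right *ends*, together with a fixed *value* in $\{0,\dots,D\}$.

We construct one placement function for each *guess*. A guess specifies the multiset of token values in every class, and a vector $r\in\mathbb F_p^2$ for every zone. The number of guesses is at most

$$(\nu+1)^{(D+1)(\omega+2p^2)}\,p^{4s},$$

which is within the stated bound. Fix a guess.

*Admissible placements.* Call $x$ *admissible* if the following hold:

- each floater of a zone lies in that zone;
- the left and right ends of each token lie, respectively, in an opening and a closing hole of its class;
- the positions $x_L,x_R$ of these ends satisfy $x_L<x_R$.

Let $A(x)$ be the number of floaters in forbidden holes, plus the sum over tokens of $|x_R-x_L|-(x_R-x_L)$. This is a placement function. It vanishes on admissible $x$, and is at least 1 otherwise.

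Within a class, opening and closing holes alternate. So, in an admissible placement, the token that starts in the $i$th opening hole ends in the $i'$th closing hole for some $i'\ge i$. The map $i\mapsto i'$ is a permutation, and must therefore be the identity. Thus each token occupies the two holes of a single word variable, and we give that variable the value of the token. Every assignment to the word variables that agrees with the guessed multisets arises in this way.

*Reading a token.* Let $w$ be a word variable and $g$ an integer-valued function. In the next two formulas, the sums run over the tokens in the class of $w$, and a token has value $y$ and end positions $x_L,x_R$. On admissible placements,

$$g(w)=\sum g(y)\,\mathbf 1[x_L\text{ is the opening hole of }w].\tag{7}$$

Now consider a zone, with origin $\zeta$, whose batch belongs to the life of $w$. Let $x_j$ be the position of one of its pointers. For a token end at position $x'$, the quantity $|x_j-x'|-|\zeta-x'|$ equals $x_j-\zeta$ if that end is to the left of the zone. It equals $-(x_j-\zeta)$ if the end is to the right. The token of $w$ is the only one in its class with an end on each side. Hence

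$$2(x_j-\zeta)\,g(w)=\sum g(y)\Big(|x_j-x_L|-|\zeta-x_L|-|x_j-x_R|+|\zeta-x_R|\Big).\tag{8}$$

The right-hand sides of (7) and (8) are placement functions.

*Testing a link.* Consider a link $\varphi=\psi$ with label $\xi$. Let $\bar x^+$ and $\bar x^-$ be the positions of its two pointers, measured from the origins of their zones. Let $o^+$ and $o^-$ be the offsets $o_r(\xi)$ given by the guesses for these zones. Define

$$\lambda^+=\varphi+\psi+o^+,\qquad\lambda^-=\varphi-\psi+D+o^-,$$

and charge the link the penalty

$$E(\lambda^+,\bar x^+)+E(\lambda^-,\bar x^-)+\mathbf 1[t(\bar x^-)\ne D+o^-].\tag{9}$$

By Lemma 3, this is a non-negative integer. It vanishes exactly when both pointers are truthful and $\varphi=\psi$.

Expand (9) using (6). The product $\varphi\psi$ arises only from $3W(\lambda^+)^2$ and $3W(\lambda^-)^2$, with opposite signs, so it cancels. What remains is an integer combination of functions of one pointer position and the terms

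$$\varphi,\quad\psi,\quad\varphi^2,\quad\psi^2,\quad2\bar x^\pm\varphi,\quad2\bar x^\pm\psi .$$

For a side of the form $a^Tz$, these terms are already placement functions. For a side that depends on a word variable, we use (7) and (8). We obtain a placement function $H$, with data of size $(n+m+D)^{O(1)}$, that equals the sum of all penalties (9) on admissible placements.

*The objective.* Put

$$G=q+(2\|q\|+1)H+\Lambda A,$$

where $\Lambda$ exceeds an upper bound on $|q+(2\|q\|+1)H|$ by at least $\|q\|+1$. We can take $\Lambda\le(n+m+D)^{O(1)}(\|q\|+1)$.

If $x$ is inadmissible, or if some penalty (9) is positive, then $G(z,x)>\|q\|$. Otherwise, $z$ is feasible and $G(z,x)=q(z)\le\|q\|$.

Conversely, let $z$ be feasible, and fix values of the word variables that satisfy all links. Guess the multisets of these values, and place the tokens accordingly. The numbers $\varphi+\psi$ and $\varphi-\psi+D$ lie in $\{0,\dots,p-1\}$. Apply Lemma 4, with a single batch, to each zone. It gives an $r$ for which at most $W$ pointers need any one level, so all pointers can be placed truthfully. For this guess and this placement, $G(z,x)=q(z)$.

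Thus the smallest value of $G$ over all guesses is the required minimum if a feasible vector exists, and exceeds $\|q\|$ if none does. Proposition 1 completes the proof. □

### 5.2 The second reduction

**Definition 4** Let $n\ge256$ and $k=\lfloor\frac18\log_2n\rfloor$. A *word program* has input $z\in\{0,1\}^n$, registers of $k$ bits, and a fixed non-empty sequence of instructions. Each instruction writes one register, in one of two ways:

- a *load* copies $k$ specified bits of $z$ into it;
- an *operation* writes $f(y,y')$ into it, where $y,y'$ are the contents of two previously written registers and $f$ is an arbitrary table belonging to the instruction.

The program *accepts* $z$ if its last instruction writes zero.

**Theorem 2** *Consider a word program with $T\le n$ instructions and at most $\sqrt n$ registers. Minimising a quadratic function $q$ over the accepted vectors, or detecting that there are none, reduces to solving $2^{O(n^{3/4}\log n)}$ unit-length SRFLP instances. Each is constructed in polynomial time, has $n+O(T+\sqrt n)$ facilities, and has traffic at most $n^{O(1)}(\|q\|+1)$.*

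*Proof* Let $D=4^k-1=\Theta(n^{1/4})$. Introduce a word variable $w_\tau$ for each instruction $\tau$, and view it as a pair $(w_\tau',w_\tau'')$ of $k$-bit numbers.

For a load, put $\mathrm{out}_\tau=w_\tau'$. Add the link $w'_\tau=a^Tz$, where $a^Tz$ is the number formed by the loaded bits.

For an operation with table $f$, put $\mathrm{out}_\tau=f(w_\tau',w_\tau'')$. Add the links $w_\tau'=\mathrm{out}_{\tau'}$ and $w_\tau''=\mathrm{out}_{\tau''}$, where $\tau'$ and $\tau''$ are the latest earlier instructions that write its two source registers.

List these links in program order, and finish with $\mathrm{out}_T=0$. By induction on $\tau$, they force $\mathrm{out}_\tau$ to be the word that instruction $\tau$ writes on input $z$. So the feasible vectors are exactly the accepted ones.

There are $m\le2T+1$ links. Suppose that a variable occurs on both sides of some point in the list. It then belongs either to the current instruction or to the latest writer of a register. The width is therefore at most $\sqrt n+1$. Hence $D\omega+D^3+m/D^2=O(n^{3/4})$, and Proposition 2 applies. □

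## 6 Consequences for exact algorithms

### 6.1 Transfer of running times

For $0<\delta\le1$, consider the following problems. Each asks for the minimum of a quadratic function over a subset of $\{0,1\}^n$.

- In $\mathrm{TABLE}(\delta)$, the subset is defined by at most $\delta n$ arbitrary constraints, each on at most $\frac14\log_2n$ variables.
- In $\mathrm{WORD}(\delta)$, the subset is accepted by a word program with at most $\delta n$ instructions and at most $\sqrt n$ registers.

Exhaustive search solves both in time $O^*(2^n)$.

**Corollary 1** *Suppose that the unit-length SRFLP can be solved in time $O^*(2^{\theta N})$. For every $\theta'>\theta$, there is a $\delta>0$ such that $\mathrm{TABLE}(\delta)$ and $\mathrm{WORD}(\delta)$ can be solved in time $O^*(2^{\theta'n})$.*

*If the algorithm works only for polynomially bounded traffic, the conclusion holds for objectives with polynomially bounded coefficients.*

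*Proof* Theorems 1 and 2 produce $2^{o(n)}$ instances with at most $(1+C\delta)n+O(\sqrt n)$ facilities, where $C$ is an absolute constant. They keep polynomially bounded data polynomially bounded. Choose $\delta$ with $\theta(1+C\delta)<\theta'$. □

This identifies the assumption that we need.

**Hypothesis (H)** There are no $\delta>0$ and $\theta'<1$ for which both $\mathrm{TABLE}(\delta)$ and $\mathrm{WORD}(\delta)$, with polynomially bounded coefficients, can be solved in time $O^*(2^{\theta'n})$.

**Corollary 2** *Under (H), the SRFLP cannot be solved in time $O^*((2-\varepsilon)^N)$ for any $\varepsilon>0$, even with unit lengths and polynomially bounded traffic.*

### 6.2 The status of the hypothesis

**Proposition 3** *SETH implies (H).*

*Proof* We use the sparsification lemma [14]. For fixed $k$ and $\eta>0$, it writes a $k$-CNF formula on $n$ variables as a disjunction of at most $2^{\eta n}$ such formulas, each with $O(n)$ clauses, in time $O^*(2^{\eta n})$.

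Group the clauses of one of these formulas into sets of $\lfloor(\log_2n)/(4k)\rfloor$. This gives $O(n/\log n)$ constraints, each on at most $\frac14\log_2n$ variables. For any fixed $\delta$ and large $n$, they form an instance of $\mathrm{TABLE}(\delta)$ with zero objective.

If (H) fails with exponent $\theta'<1$, take $\eta=(1-\theta')/2$. Then $k$-SAT can be solved in time $O^*(2^{(1+\theta')n/2})$ for every $k$, contrary to SETH. □

SETH implies ETH. If the refutations of ETH reported in [22] are correct, Proposition 3 gives no evidence for (H). We have not examined those refutations. Theorems 1 and 2 and Corollary 1 do not depend on them.

There is, however, a wide gap between SETH and (H). The proof of Proposition 3 uses only $O(n/\log n)$ of the $\delta n$ available constraints, and uses neither the objective nor memory. The failure of ETH, taken by itself, gives subexponential satisfiability algorithms for circuits with $O(n)$ gates. An instance of $\mathrm{WORD}(\delta)$ can compute $\Theta(n\log n)$ intermediate bits, consult tables with $\Theta(n^{5/4})$ entries in total, and have $\Theta(n^2)$ terms in its objective.

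We know of no way to refute (H) from the failure of ETH alone. We cannot exclude that the methods behind the reported refutations reach this far. In either case, Corollary 1 shows what a faster worst-case algorithm for the SRFLP would have to achieve.

## 7 Concluding remarks

On a face defined by clique, triangle and hypermetric inequalities, one facility can carry a binary variable. A constant number of further facilities, on average, can carry an arbitrary operation on a word of logarithmic length. Improving the base of dynamic programming for the SRFLP is therefore at least as hard as improving the base of exhaustive search for the two classes of Sect. 6.

Three questions remain open. The first is whether (H) holds. The second is whether a reduction with the same economy exists for 0–1 traffic. Large traffic values are used here both to select the face and to store the tables, and replacing them by copies of facilities would destroy the bound on $N$. The third concerns layouts on a circle, proposed for study in [2]. The natural dynamic program there must also enumerate an initial half of the facilities, and it would be interesting to know whether a barrier above $2^N$ can be established.

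## References

1. Amaral, A.R.S.: A new lower bound for the single row facility layout problem. Discret. Appl. Math. **157**, 183–190 (2009)
2. Amaral, A.R.S., Letchford, A.N.: A polyhedral approach to the single row facility layout problem. Math. Program. **141**, 453–477 (2013)
3. Ambainis, A., Balodis, K., Iraids, J., Kokainis, M., Prūsis, K., Vihrovs, J.: Quantum speedups for exponential-time dynamic programming algorithms. In: Proc. SODA (2019)
4. Anjos, M.F., Vannelli, A.: Computing globally optimal solutions for single-row layout problems using semidefinite programming and cutting planes. INFORMS J. Comput. **20**, 611–617 (2008)
5. Belova, T., Golovnev, A., Kulikov, A.S., Mihajlin, I., Sharipov, D.: Polynomial formulations as a barrier for reduction-based hardness proofs. In: Proc. SODA (2023)
6. Bentert, M., Fomin, F.V., Inamdar, T., Saurabh, S.: Exponential-time approximation (schemes) for vertex-ordering problems. arXiv:2502.10909 (2025)
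7. Bodlaender, H.L., Fomin, F.V., Koster, A.M.C.A., Kratsch, D., Thilikos, D.M.: A note on exact algorithms for vertex ordering problems on graphs. Theory Comput. Syst. **50**, 420–432 (2012)
8. Carter, J.L., Wegman, M.N.: Universal classes of hash functions. J. Comput. Syst. Sci. **18**, 143–154 (1979)
9. Cygan, M., Dell, H., Lokshtanov, D., Marx, D., Nederlof, J., Okamoto, Y., Paturi, R., Saurabh, S., Wahlström, M.: On problems as hard as CNF-SAT. ACM Trans. Algorithms **12**(3) (2016)
10. Cygan, M., Fomin, F.V., Golovnev, A., Kulikov, A.S., Mihajlin, I., Pachocki, J., Socała, A.: Tight lower bounds on graph embedding problems. J. ACM **64**(3) (2017)
11. Dallant, J., Kozma, L.: Improved space-time tradeoff for TSP via extremal set systems. arXiv:2604.05645 (2026)
12. Garey, M.R., Johnson, D.S., Stockmeyer, L.: Some simplified *NP*-complete graph problems. Theor. Comput. Sci. **1**, 237–267 (1976)
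13. Impagliazzo, R., Paturi, R.: On the complexity of $k$-SAT. J. Comput. Syst. Sci. **62**, 367–375 (2001)
14. Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? J. Comput. Syst. Sci. **63**, 512–530 (2001)
15. Karp, R.M., Held, M.: Finite-state processes and dynamic programming. SIAM J. Appl. Math. **15**, 693–718 (1967)
16. Kohli, P., Kumar, M.P.: Energy minimization for linear envelope MRFs. In: Proc. CVPR (2010)
17. Pawlowski, S., Froese, V.: Computational complexity of the interval ordering problem. arXiv:2604.24237 (2026)
18. Picard, J.-C., Queyranne, M.: On the one-dimensional space allocation problem. Oper. Res. **29**, 371–391 (1981)
19. Rivest, R.L., Shamir, A.: How to reuse a "write-once" memory. Inf. Control **55**, 1–19 (1982)
20. Simmons, D.M.: One-dimensional space allocation: an ordering algorithm. Oper. Res. **17**, 812–826 (1969)
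21. Williams, R.: A new algorithm for optimal 2-constraint satisfaction and its implications. Theor. Comput. Sci. **348**, 357–365 (2005)
22. Subexponential algorithms for vertex-ordering problems. Preprint, arXiv:2612.48266 (January 2027)
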